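# Bayes optimality of angular depths in the classification of directional data

Claude

*Autonomous unpublished manuscript*

## Abstract

A DD-classifier sees an observation only through its depths with respect to the competing groups. We ask when this reduction costs nothing on the sphere $\mathbb S^{d-1}$, $d\ge 3$. A depth is called optimal for a distribution if some rule based on population depths attains the Bayes risk against each orthogonal image of that distribution.

For continuous densities that are non-increasing along great circles from a mode, we prove that a distance-based depth with a strictly monotone distance is optimal if and only if the density is rotationally symmetric. We then consider families of densities proportional to $\exp(\kappa q)$, $\kappa>0$, where $q$ is continuous and decreases strictly from its mode until it reaches its minimum. The angular simplicial depth is optimal throughout such a family exactly under rotational symmetry. The angular halfspace depth is the exception. It is optimal exactly when $q$ is constant outside the hemisphere centered at its mode and the contours of $q$ project orthogonally onto concentric homothetic ellipsoids. A signed version of the halfspace depth is optimal for both kinds of families, and for no other.

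**Keywords** Angular depth · Bayes risk · DD-classifier · Directional data · Floating body · Moving planes

**Mathematics Subject Classification** 62H11 · 62H30 · 52A55

## 1 Introduction: optimal classification of directional data

A DD-classifier replaces an observation by the vector of its depths with respect to the groups, and classifies that vector. In $\mathbb R^d$, the method is supported by an optimality theorem: for unimodal elliptical groups, the Bayes rule can be expressed through the depths alone (Ghosh and Chaudhuri 2005; Li et al. 2012).

For directional data, the optimality results we know of assume rotational symmetry. Under that assumption, distance-based depths order points in the same way as a unimodal density does (Pandolfo et al. 2018, Theorem 3; see also Demni et al. 2021). Beyond rotational symmetry, the choice of a depth has been guided by axioms and simulations (Demni and Porzio 2021; Nagy et al. 2023). Nagy et al. (2023) compared six angular depths. They recommended the angular halfspace depth for ellipse-like data, and warned that it is constant on a hemisphere.

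Their study leaves two questions. Can a classical angular depth be Bayes optimal without rotational symmetry? If so, which directional distributions take the place of the elliptical ones? We answer both for population depths, continuous unimodal densities, and $d\ge3$.

- A distance-based depth with a strictly monotone distance is optimal only under rotational symmetry. This holds for each single density, whatever the discriminating function.
- The angular halfspace depth is optimal for a semiparametric class of anisotropic densities, which we call *spherical elliptical*. Among the concentration families defined in Sect. 2.2, it is optimal for no others.
- None of the other five depths is optimal throughout a concentration family that lacks rotational symmetry. The same is true of every rotation invariant Lipschitz depth that is differentiable at the uniform distribution with a strictly increasing influence function.

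Section 2 reduces optimality to a relation between a density and its own depth. Section 3 studies that relation depth by depth. Section 4 treats the Kent model and the flat hemisphere, and Sect. 5 states what remains open. Tools and proofs are in the Appendix.

### 1.1 Notations

Throughout, $d\ge3$. Densities are taken with respect to the uniform probability measure $\lambda$ on $\mathbb S^{d-1}$. We write $\mathcal H$ for the $(d-2)$-dimensional Hausdorff measure divided by the area of $\mathbb S^{d-1}$. For $u\neq0$, $H_u=\{y\in\mathbb S^{d-1}:\langle u,y\rangle>0\}$ is an open hemisphere. For a unit vector $\nu$, $\sigma_\nu y=y-2\langle y,\nu\rangle\nu$ is the reflection in $\nu^\perp$.

A *meridian* from $\mu$ is a half great circle from $\mu$ to $-\mu$. A function is *rotationally symmetric* if it depends only on $\langle x,a\rangle$ for some unit vector $a$. If $X\sim P$, then $P_{OX}$ is the law of $OX$. Convexity on the sphere means convexity of the generated cone.

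## 2 Optimality of depth functions

### 2.1 Optimality in linear spaces $\mathbb R^d$

The Euclidean theorem rests on affine invariance. An affine map has a constant Jacobian, so it moves density contours and depth contours together. Elliptical distributions thus inherit optimality from spherically symmetric ones. The coincidence of halfspace depth contours with density contours is discussed by Nagy et al. (2019). It is related to the problem of homothetic floating bodies (Schütt and Werner 1994).

This argument does not transfer to the sphere. The angular halfspace and simplicial depths are invariant under the maps $x\mapsto Ax/\|Ax\|$, but in general these maps do not have a constant Jacobian.

### 2.2 Optimality in $\mathbb S^{d-1}$

We consider angular depths $aD$ with two properties.

- (A₁) *Rotational invariance:* $aD(Ox;P_{OX})=aD(x;P)$ for all orthogonal matrices $O$.
- (A₂) *Regularity:* $aD(\cdot;P)$ is Lipschitz whenever $P$ has a continuous density.

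All the depths named in this paper satisfy both (Appendix A).

A continuous non-constant function $f$ on $\mathbb S^{d-1}$ is *unimodal* if, for some $\mu$, it is non-increasing along every meridian from $\mu$. It is *strictly unimodal* if it decreases strictly along each of these meridians until it reaches $\min f$. A strictly unimodal function $q$ with range $[0,1]$ generates the *concentration family* of distributions $P_\kappa$ with densities

$$f_\kappa=e^{\kappa q}\Big/\int e^{\kappa q}\,d\lambda,\qquad\kappa>0. \tag{1}$$

The von Mises–Fisher distributions with a given mode form such a family. So do unimodal Kent distributions with given axes and a fixed ratio of ovalness to concentration.

A DD-classifier for $P_1,\dots,P_G$ is a rule $x\mapsto r(aD(x;P_1),\dots,aD(x;P_G))$. We allow any Borel function $r$ with values in $\{1,\dots,G\}$.

**Definition** The depth $aD$ is *optimal for $P$* if, for every orthogonal $O$, some DD-classifier attains the Bayes risk in the problem of $P$ against $P_{OX}$ with equal priors.

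Reflections are included, as in (A₁). If $P$ has a plane of symmetry, proper rotations already give all the laws $P_{OX}$. A best DD-classifier always exists, namely the Bayes rule for the vector of depths. So if $aD$ is not optimal, then for some $O$ the excess risk is bounded away from zero over all $r$.

**Theorem 1** Let $aD$ satisfy (A₁) and (A₂), and let $P$ have a unimodal density $f$. The following are equivalent.

(a) $aD$ is optimal for $P$.

(b) $f=\varphi(aD(\cdot;P))$ for a monotone function $\varphi$.

If each of $P_1,\dots,P_G$ satisfies (b), then for any priors some DD-classifier attains the Bayes risk.

The proof is in Appendix B.1. Condition (b) with $\varphi$ non-decreasing says that $f(x)>f(y)$ implies $aD(x;P)>aD(y;P)$.

## 3 Angular depth functions and their optimality

Table 1 collects the results.

**Table 1** Conditions for optimality. RS means rotationally symmetric, and SE means spherical elliptical (Sect. 3.4). Unqualified entries are necessary and sufficient. The Mahalanobis depth is considered only where it is defined.

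| Sect. | Depth | One unimodal density | All members of a family (1) |
|---|---|---|---|
| 3.1 | Angular Mahalanobis | RS | RS |
| 3.2 | Cosine, arc, chord distance | RS | RS |
| 3.3 | Angular simplicial | RS suffices | RS |
| 3.4 | Angular halfspace | SE suffices; see Theorem 6 | SE |
| 4.2 | Signed halfspace | RS or SE suffices; see Theorem 7 | RS or SE |

### 3.1 Angular Mahalanobis depth

Suppose that $X\sim P$ has a unique Fréchet median $a$. The depth of Ley et al. (2014), in the form used by Nagy et al. (2023), is $aMD(x;P)=\mathsf P(\langle X,a\rangle\le\langle x,a\rangle)$. It depends only on $\langle x,a\rangle$. By Theorem 1, it can be optimal for a unimodal density only if that density is rotationally symmetric. The converse is checked in Appendix B.2.

### 3.2 Angular distance-based depths

Pandolfo et al. (2018) define $aD_\delta(x;P)=\delta(-1)-\mathsf E\,\delta(\langle x,X\rangle)$. The choices $\delta(t)=1-t$, $\arccos t$ and $\sqrt{2(1-t)}$ give the cosine, arc and chord distance depths. The last two can have non-circular contours, so one might hope to match an anisotropic density by a suitable choice of $\delta$. This is impossible.

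**Theorem 2** Let $\delta$ be bounded and strictly decreasing on $[-1,1]$, and let $P$ have a unimodal density $f$. Then $aD_\delta$ is optimal for $P$ if and only if $f$ is rotationally symmetric.

Sufficiency is essentially Theorem 3 of Pandolfo et al. (2018). Necessity is proved in Appendices A.1 and B.2 by the method of moving planes (Alexandrov 1962; for integral equations see Chen et al. 2006). We combine it with the two-point comparison of Baernstein and Taylor (1976).

### 3.3 Angular simplicial depth

The angular simplicial depth $asD(x;P)$ is the probability that $x$ lies in the cone generated by $d$ independent observations from $P$ (Liu and Singh 1992). It belongs to a larger class of depths, those with the following property.

- (A₃) *Differentiability at uniformity:* there is a bounded strictly increasing $k$ on $[-1,1]$ such that, for each $x$ and for $P$ with continuous density $h$,
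$$aD(x;P)=aD(x;\lambda)+\int k(\langle x,y\rangle)(h(y)-1)\,d\lambda(y)+o(\|h-1\|_\infty).$$

**Theorem 3** (i) Let $aD$ satisfy (A₁)–(A₃), and suppose that $q$ in (1) is not rotationally symmetric. Then there is $\kappa_0>0$ such that $aD$ is not optimal for any $P_\kappa$ with $\kappa<\kappa_0$.

(ii) The depth $asD$ satisfies (A₃). It is optimal for every unimodal rotationally symmetric density.

The proof is in Appendix B.3.

### 3.4 Angular halfspace depth

The angular halfspace depth $ahD(x;P)$ is the infimum of the masses of closed hemispheres that contain $x$ (Small 1987; Nagy and Laketa 2024).

Let $B$ be a symmetric matrix with $B\mu=0$ and all other eigenvalues at least 1. Let $\xi\colon[0,\infty)\to[0,\infty)$ be continuous, non-increasing, non-constant, and constant on $[1,\infty)$. We call

$$f(x)=\begin{cases}\xi(x^\top Bx)&\text{if }x\in H_\mu,\\ \xi(1)&\text{otherwise}\end{cases} \tag{2}$$

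a *spherical elliptical* function. It is unimodal. Its contours project orthogonally onto concentric homothetic ellipsoids in $\mu^\perp$. They are the contours of a Bingham (1974) density around one of its two modes.

**Theorem 4** The angular halfspace depth is optimal for every spherical elliptical density. For any number of such groups, with arbitrary priors and possibly different $\mu$, $B$ and $\xi$, some DD-classifier based on $ahD$ attains the Bayes risk.

Invariance alone cannot explain this. The simplicial depth has the same invariance, and Theorem 3 applies to it. The reason is that all great spheres tangent to one contour cut off the same mass. For $d=3$ this is a classical property of concyclic spherical conics (Chasles and Graves 1841). Appendix B.4 gives a proof in every dimension.

Our main result is the converse. It assumes no smoothness, convexity or symmetry of $q$.

**Theorem 5** Let $q$ be strictly unimodal with range $[0,1]$. The following are equivalent.

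(a) $ahD$ is optimal for $P_\kappa$ for all $\kappa$ in some non-empty open interval.

(b) $ahD$ is optimal for every density that is a continuous, non-decreasing, non-constant function of $q$.

(c) $q$ is spherical elliptical.

The proof is in Appendix B.5. It shows that the regions bounded by the contours are spherical floating bodies of one another (Besau and Werner 2016), and then identifies them.

A single density is already rigid if its contours fill a hemisphere.

**Theorem 6** Suppose that $ahD$ is optimal for a unimodal density $f$. Then $f$ is a non-decreasing function of its depth, and $K=\{f>\min f\}$ is a convex subset of an open hemisphere. If $K$ is a whole open hemisphere, then $f$ is rotationally symmetric.

The proof, in Appendix B.6, propagates a reflection inequality inwards from the outermost contours. A similar idea is used for ancient curvature flows on the sphere (Bryan and Louie 2016).

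## 4 Consequences for supervised classification

### 4.1 Ellipse-like contours: the Kent model

**Example 1** Take a Kent density on $\mathbb S^2$, proportional to $\exp(\kappa\langle\mu,x\rangle-x^\top Ax)$. Here $A\mu=0$, and the other eigenvalues of $A$ are $\pm\beta$ with $0<\beta<\kappa/2$. Along the meridian $\mu\cos\theta+v\sin\theta$, the exponent has derivative $-\sin\theta\,(\kappa+2\cos\theta\;v^\top Av)<0$. So the density is strictly unimodal. It is neither rotationally symmetric nor constant on a hemisphere.

By Sect. 3.1 and Theorems 2 and 6, none of the Mahalanobis, cosine, arc, chord and halfspace depths is optimal for it. By Theorem 3, the simplicial depth also fails when $\kappa$ is small and $\beta/\kappa$ is fixed.

Let $z$ be the projection of $x$ onto $\mu^\perp$. Near $\mu$, the exponent equals $\kappa-z^\top(\kappa I/2+A)z+O(\kappa\|z\|^4)$. The Kent model therefore agrees with (2) to second order at its mode. This is consistent with the good performance of $ahD$ on concentrated Kent samples reported by Nagy et al. (2023).

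### 4.2 The flat hemisphere: a signed halfspace depth

By Theorem 6, $ahD$ is not optimal even for von Mises–Fisher distributions. Evaluating it also at the antipode removes this defect. Define the *signed halfspace depth*

$$shD(x;P)=1+ahD(x;P)-ahD(-x;P).$$

**Theorem 7** Let $P$ have a unimodal density $f$. If $f$ is rotationally symmetric, or if $ahD$ is optimal for $P$, then $shD$ is optimal for $P$. If $f$ is strictly unimodal, these are the only cases.

The proof is in Appendix B.7. Thus $shD$ is optimal throughout every concentration family for which any of the six classical depths is. It still fails in Example 1.

## 5 Final remarks

For concentration families of the form (1), the choice among the classical depths is settled at the population level. Under rotational symmetry, the Mahalanobis, distance-based and simplicial depths are all optimal. Without it, only the halfspace depth can be optimal, and it is so precisely for the contours in (2).

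Two classifications of single densities remain incomplete. For the simplicial depth, we do not know whether a unimodal density without rotational symmetry can be optimal. For the halfspace depth, we have not described all optimal densities whose set $K$ is smaller than a hemisphere. We have not studied the size of the excess risk, or the effect of estimating the depths from training data.

## Appendix A: Reflections, hemispheres and random cones

### A.1 Convolutions and reflections

Let $f$ be continuous and $|s|<1$. The function $x\mapsto\int_{\langle x,y\rangle>s}f\,d\lambda$ is of class $C^1$. Its derivative in a unit direction $\nu\perp x$ is

$$(1-s^2)^{-1/2}\int_{\langle x,y\rangle=s}\langle\nu,y\rangle f(y)\,d\mathcal H(y), \tag{3}$$

which is bounded uniformly in $s$.

Let $k$ be bounded and strictly increasing, and put $Tf(x)=\int k(\langle x,y\rangle)f(y)\,d\lambda(y)$. Up to a constant, $Tf$ is the integral of the functions above against $dk(s)$, a finite measure with full support in $(-1,1)$. So $Tf\in C^1$, which gives (A₂) for $aD_\delta$. For $aMD$, (A₂) holds because the mass of a cap is Lipschitz in its angular radius.

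For $w\in C^1(\mathbb S^{d-1})$, the quotient

$$Q_w(x,\nu)=\frac{w(x)-w(\sigma_\nu x)}{\langle x,\nu\rangle}$$

extends continuously to all pairs of unit vectors. Its value is $2\partial_\nu w(x)$ when $x\perp\nu$.

**Lemma 1** If $f\ge f\circ\sigma_\nu$ on $H_\nu$ and $f\ne f\circ\sigma_\nu$, then $Q_{Tf}(x,\nu)>0$ for all $x$.

*Proof* Write $\sigma=\sigma_\nu$. For $x\in H_\nu$,

$$Tf(x)-Tf(\sigma x)=\int_{H_\nu}\big(k(\langle x,y\rangle)-k(\langle\sigma x,y\rangle)\big)\big(f(y)-f(\sigma y)\big)\,d\lambda(y).$$

This is positive because $\langle x,y\rangle>\langle\sigma x,y\rangle$ for $y\in H_\nu$. The case $x\in H_{-\nu}$ follows by symmetry.

For $x\perp\nu$, pair $y$ with $\sigma y$ in (3). The expression is non-negative for all $s$, and positive for an interval of values of $s$. Hence $\partial_\nu Tf(x)>0$. ∎

If $f$ is unimodal about $\mu$, then $\nu=\mu$ satisfies the hypotheses of Lemma 1. In particular, the vector $b=\int yf(y)\,d\lambda(y)$ has $\langle b,\mu\rangle>0$. Note also that $f=f\circ\sigma_\nu$ implies $\nu\perp b$.

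**Lemma 2** A unimodal rotationally symmetric $f$ is a non-decreasing function of $\langle x,a\rangle$ for some unit vector $a$. Every $\nu\in H_a$ satisfies the hypotheses of Lemma 1.

*Proof* The sets $\{f>t\}$ and $\{f<t\}$ are star-shaped about $\mu$ and $-\mu$, hence connected. A non-monotone profile would disconnect one of them. For $\nu\in H_a$ and $y\in H_\nu$ we have $\langle y,a\rangle>\langle\sigma_\nu y,a\rangle$, so $f(y)\ge f(\sigma_\nu y)$. Finally $f\neq f\circ\sigma_\nu$, because $b$ is a non-zero multiple of $a$. ∎

**Lemma 3** Let $f$ be unimodal. Suppose that the products $(f(x)-f(y))(Tf(x)-Tf(y))$ are all non-negative, or all non-positive. Then $f$ is rotationally symmetric.

*Proof* By Lemma 1, the product is positive for $(x,y)=(\mu,-\mu)$. So all the products are non-negative.

Let $N=\{\nu: f\ge f\circ\sigma_\nu\text{ on }H_\nu\}$. This set is closed, contains $\mu$, and omits $-\mu$. Suppose $\nu\in N$ and $f\ne f\circ\sigma_\nu$. By Lemma 1 and compactness, $Q_{Tf}(\cdot,\nu')>0$ for all $\nu'$ near $\nu$. Then $Tf>Tf\circ\sigma_{\nu'}$ on $H_{\nu'}$, and so $\nu'\in N$. Thus $f=f\circ\sigma_\nu$ at every boundary point $\nu$ of $N$.

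Every meridian from $\mu$ contains such a point. It must be the unique point of that meridian in $b^\perp$. Hence $f$ is invariant under $\sigma_\nu$ for all $\nu\perp b$, and so it depends only on $\langle x,b\rangle$. ∎

### A.2 Masses of hemispheres

For bounded $g\ge0$ and $u\ne0$, put

$$m_g(u)=\int_{H_u}g\,d\lambda,\qquad D_g(x)=\min\{m_g(u):\langle u,x\rangle\ge0\}.$$

If $P$ has density $f$, then $ahD(\cdot;P)=D_f$. We use the following standard facts (see Nagy and Laketa 2024).

- The upper level sets of $D_g$ are convex, and $D_g\le\frac12\int g\,d\lambda$.
- $D_g$ is minimal on the closure of any hemisphere of least mass.
- Adding an even function to $g$ changes $m_g$ and $D_g$ by a constant.

A rotation through an angle $\theta$ in one plane changes the mass of a hemisphere by at most $\|g\|_\infty\theta$. So $D_g$ is Lipschitz, which gives (A₂) for $ahD$ and $shD$.

If $g$ is continuous and $\|u\|=1$, then (3) gives

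$$\nabla m_g(u)=\int_{u^\perp}y\,g(y)\,d\mathcal H(y). \tag{4}$$

Suppose also that $g$ vanishes outside $H_o$ for a unit vector $o$. Then $\tau\mapsto m_g(u-\tau o)$ is non-increasing. If $u^\perp$ meets $\{g>0\}$, its derivative at zero is negative by (4). In that case, for some $\gamma>0$,

$$m_g(u-\tau o)\le m_g(u)-\gamma\tau\ \text{ for small }\tau\geq 0,\qquad\text{and hence}\quad D_g<m_g(u)\text{ on }H_u. \tag{5}$$

### A.3 Crossing the facets of a random cone

We use the crossing argument of Liu (1990) and Liu and Singh (1992). Let $X_1,\dots,X_d$ be independent with density $f$, and let $x\neq\pm y$. Almost surely, the shorter arc from $y$ to $x$ meets the boundary of their cone only transversally, at relative interior points of facets. At such a point it enters the cone if the omitted vertex lies on the same side of the facet as $x$. Otherwise it leaves the cone.

Let $E$ be the event that the cone of $X_1,\dots,X_{d-1}$ meets the arc. On $E$, let $U$ be the unit normal to these vectors with $\langle U,x\rangle>0>\langle U,y\rangle$. Summing over the facets gives

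$$asD(x;P)-asD(y;P)=d\;\mathsf E\big[(2m_f(U)-1)\mathbf 1_E\big]. \tag{6}$$

Since $\mathsf P(E)\le\|f\|_\infty^{d-1}\arccos\langle x,y\rangle/\pi$, (A₂) holds for $asD$.

## Appendix B: Proofs of the theorems

### B.1 Proof of Theorem 1

Suppose that $f_i=\varphi_i(aD(\cdot;P_i))$ and that the priors are $\pi_i$. Then $r(t_1,\dots,t_G)=\operatorname{argmax}_i\pi_i\varphi_i(t_i)$, with ties resolved by the smallest index, gives the Bayes rule. This proves the last claim. Together with (A₁), it shows that (b) implies (a).

Assume (a), and write $D=aD(\cdot;P)$.

*Step 1: exchanging two points.* Suppose $D(x)=D(x')=c$, and let $O$ be an orthogonal involution that exchanges $x$ and $x'$. We claim that $f(x)=f(x')$ in each of two cases:

1. $D$ is constant near $x$ and near $x'$.
2. $D$ is differentiable at both points, and $\nabla D(x)$ and $O\nabla D(x')$ are linearly independent.

Suppose instead that $f(x)>f(x')$, and put $\Psi=(D,D\circ O)$. A rule that attains the Bayes risk agrees with the Bayes rule almost everywhere on $\{f\ne f\circ O\}$. So there is a Borel $r$ with $r\circ\Psi=1$ almost everywhere near $x$, and $r\circ\Psi=2$ almost everywhere near $x'$. In case 1 this is impossible, because $\Psi=(c,c)$ near both points.

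In case 2, choose coordinates $(s,w)\in\mathbb R^2\times\mathbb R^{d-3}$ centered at $x$ such that $\Psi(s,w)=(c,c)+s+o(\|s\|+\|w\|)$. Take $\rho$ small. By Brouwer's theorem, for every $\|w\|\le\rho$ the image of the slice $\{\|s\|\le\rho\}\times\{w\}$ covers the disc of radius $\rho/2$ about $(c,c)$.

By Fubini's theorem, $r\circ\Psi=1$ almost everywhere on one of these slices. A Lipschitz map of the plane preserves null sets, so $r=1$ almost everywhere on the disc. The differential of $\Psi$ also has rank two at $x'$. The same argument there gives $r=2$ almost everywhere near $(c,c)$, a contradiction.

Any two points are exchanged by a reflection. So case 1 shows that

$$\text{if $D$ is constant on an open set, then so is $f$.} \tag{7}$$

*Step 2: choosing $O$.* Let $D(x)=D(x')$, with non-zero gradients at both points. Let $C_x$ be the great circle through $x$ in the direction $\nabla D(x)$. We claim that

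$$x'\notin C_x\ \text{ and }\ \langle x',\nabla D(x)\rangle\ne0\quad\Longrightarrow\quad f(x)=f(x'). \tag{8}$$

Let $V$ be the plane spanned by $x$ and $x'$. Write $\nabla D(x)=v_1+v_2$ with $v_1\in V$ and $v_2\perp V$. The hypotheses say that both components are non-zero.

Let $O_\pm$ exchange $x$ and $x'$, and act as $\pm I$ on $V^\perp$. Suppose $O_\pm\nabla D(x')=t_\pm(v_1+v_2)$ for both signs. The components in $V$ give $t_+=t_-$, and those in $V^\perp$ give $t_+=-t_-$. Then $\nabla D(x')=0$, which is false. So case 2 of Step 1 applies to $O_+$ or to $O_-$.

*Step 3: level sets.* By the Rademacher theorem and the coarea formula, almost every $c\in(\min D,\max D)$ has two properties. The set $L=\{D=c\}$ has finite $\mathcal H$-measure, and $D$ has a non-zero gradient at $\mathcal H$-almost every point of $L$. We show that $f$ is $\mathcal H$-almost everywhere constant on $L$ for all such $c$, with at most one exception.

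First, $\mathcal H(C_x\cap L)=0$ for almost every $x\in L$. This is clear if $d\geq4$. If $d=3$, only countably many great circles $C$ meet $L$ in positive length. At almost every $x\in L\cap C$, the gradient is orthogonal to $C$, and so $C_x\ne C$.

Now suppose that $L'=L\cap\{f\le t\}$ and $L''=L\cap\{f>t\}$ both have positive measure. By (8), for almost every $x\in L'$, almost all of $L''$ lies in the great sphere $S=\nabla D(x)^\perp$. Since $\mathcal H(L'')>0$, this sphere does not depend on $x$. It contains $x$, so $\mathcal H(L\setminus S)=0$.

A relatively closed $\mathcal H$-null set cannot disconnect a connected open set. So, off $L$, the function $D-c$ has a constant sign on each side of $S$. Both signs occur, and continuity gives $D=c$ on $S$. Any two great spheres meet, so this happens for at most one $c$.

*Step 4: monotonicity.* For $\min f<t<\max f$, the sets $A_t=\{f>t\}$ and $B_t=\{f<t\}$ are open and connected. By (7), $D(A_t)$ and $D(B_t)$ are non-degenerate intervals.

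If $c$ is interior to both intervals, then $\{D=c\}$ disconnects both sets, and so meets each in positive $\mathcal H$-measure. By Step 3 this cannot hold for an interval of values $c$. Thus one of the two intervals lies weakly below the other.

The order is the same for all $t$. Opposite orders at $t<t'$ would make $D$ constant on $A_{t'}$, contrary to (7). Replacing $D$ by $-D$ if necessary, assume $\sup D(B_t)\le\inf D(A_t)$ for all $t$.

If $f(y)<t<t'<f(x)$, put $W=\{t<f<t'\}$. By (7),

$$D(y)\le\inf_WD<\sup_WD\le D(x).$$

This proves (b). ∎

### B.2 Proof of Theorem 2

With $k=-\delta$, the depth equals $Tf$ up to a constant. If it is optimal, Theorem 1 and Lemma 3 give rotational symmetry.

Conversely, let $f$ be as in Lemma 2, and let $\langle x,a\rangle>\langle y,a\rangle$. Put $\nu=(x-y)/\|x-y\|$. Then $\nu\in H_a$, $x\in H_\nu$ and $\sigma_\nu x=y$. Lemma 1 gives $Tf(x)>Tf(y)$, and Theorem 1 applies.

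For the arc distance, this also shows that $a$ is the unique Fréchet median. If $f(x)>f(y)$, the zone between the parallels through $x$ and $y$ has positive mass. So $aMD(x;P)>aMD(y;P)$, and $aMD$ is optimal too. ∎

### B.3 Proof of Theorem 3

(i) By (A₁), $aD(\cdot;\lambda)$ is constant. As $\kappa\to0$, $(f_\kappa-1)/\kappa$ tends uniformly to $q-\int q\,d\lambda$. So (A₃) gives

$$\big(aD(x;P_\kappa)-aD(y;P_\kappa)\big)/\kappa\longrightarrow Tq(x)-Tq(y).$$

Suppose that $aD$ is optimal along a sequence $\kappa\to0$. Pass to a subsequence on which the monotone function in Theorem 1 has a fixed direction. In the limit, $q$ satisfies the hypothesis of Lemma 3. So $q$ is rotationally symmetric, a contradiction.

(ii) Expand the product of the $d$ densities about 1. This gives (A₃), with remainder $O(\|h-1\|_\infty^2)$ and

$$k(\langle x,y\rangle)=d\;\mathsf P\big(x\in\operatorname{cone}(y,U_2,\dots,U_d)\big),$$

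where the $U_i$ are independent and uniform. Write $x$ in the basis $y,U_2,\dots,U_d$. Changing the sign of $U_i$ changes only the sign of its own coefficient. The coefficient of $y$ is positive exactly when the span of the $U_i$ does not separate $x$ from $y$. Hence $k(t)=d\,2^{1-d}(1-\arccos(t)/\pi)$, which is strictly increasing.

Now let $f$ be as in Lemma 2. Let $x$ precede $y\ne-a$ on a meridian from $a$. Then $x$ is a non-negative combination of $a$ and $y$, so $\langle U,a\rangle>0$ in (6). Lemma 2 gives $m_f(U)>1/2$.

Thus $asD(x;P)\ge asD(y;P)$, and by continuity the depth is non-increasing on the whole meridian. If $f(x)>0$, small facets that cross the arc near $x$ have positive probability, so the inequality is strict. The depth is rotationally symmetric by (A₁). Therefore $f(x)>f(y)$ implies $asD(x;P)>asD(y;P)$ for all $x,y$, and Theorem 1 applies. ∎

### B.4 Proof of Theorem 4

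Put $g=f-\xi(1)$. Then $K=\{g>0\}=\{x\in H_\mu:x^\top Bx<c_0\}$ for some $c_0\in(0,1]$. For $0<c<c_0$, let $E_c=\{x\in H_\mu:x^\top Bx\le c\}$. In an eigenbasis of $B$, with eigenvalues $b_i\ge1$ on $\mu^\perp$, the inequality reads

$$\sum_i(b_i-c)x_i^2\le c\langle x,\mu\rangle^2.$$

So $E_c$ is convex with a smooth connected boundary, and $K$ is convex. The outer unit normal $u$ at $x\in\partial E_c$ is proportional to $Bx-cx$.

For $y\in u^\perp$ we have $y^\top Bx=c\langle y,x\rangle$. It follows that the isometry $y\mapsto2\langle x,y\rangle x-y$ of $u^\perp$ preserves $y^\top By$. The unit vectors of $u^\perp$ with $y^\top By<c_0$ form two components, $K\cap u^\perp$ and its antipodal image. The isometry fixes $x\in K$, so it preserves each component. Hence it preserves $g$ on $u^\perp$. By (4), $\nabla m_g(u)$ is a multiple of $x$.

Along any smooth curve in $\partial E_c$ we have $\langle x,\dot u\rangle=-\langle\dot x,u\rangle=0$. So $m_g$ takes a single value $M(c)$ on the outer normals of $E_c$.

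Now let $x\in E_c$, and let $v\ne\mu$ be a unit vector with $\langle v,x\rangle\ge0$. Put

$$\tau=\max_{y\in E_c}\frac{\langle v,y\rangle}{\langle\mu,y\rangle}\ge0.$$

Then $v-\tau\mu$ is an outer normal of $E_c$, so $m_g(v)\ge m_g(v-\tau\mu)=M(c)$. For $v=\mu$ this bound is trivial. Thus $D_g\ge M(c)$ on $E_c$, with equality on $\partial E_c$.

If $c<c'<c_0$ and $u$ is an outer normal of $E_c$, then $H_u$ meets $\partial E_{c'}$. By (5), $M(c')<M(c)$. In particular, $0<M(c)<D_g(\mu)$ for every $c$. Outside $K$ we have $D_g=0$, by separation.

So $D_g$ is a positive, strictly decreasing function of $x^\top Bx$ on $K$, and it vanishes elsewhere. Since $D_f-D_g$ is constant, $f$ is a non-decreasing function of $D_f$. Theorem 1 completes the proof. ∎

### B.5 Proof of Theorem 5

Theorem 4 shows that (c) implies (b), and (b) clearly implies (a). Assume (a) on an interval $I$. We use the first assertion of Theorem 6, which is proved independently in B.6.

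Put $g_\kappa=e^{\kappa q}-1$ and $K_s=\{q\ge s\}$ for $0<s<1$. For $\kappa\in I$, the function $q$ is a non-decreasing function of $D_{g_\kappa}$. Also, $K=\{q>0\}$ is convex and lies in some $H_o$.

No level set of $q$ at a positive level has interior points. Therefore $D_{g_\kappa}=\psi_\kappa(q)$ on $K$, where $\psi_\kappa$ is positive, continuous and strictly increasing. Each $K_s$ is thus a compact convex subset of $H_o$, with interior points and with boundary $\{q=s\}$.

*Step 1: two linear identities.* Let $x\in\partial K_s$, and let the unit vector $u$ attain the minimum defining $D_{g_\kappa}(x)$. Both sides of $u^\perp$ carry positive mass, so $u^\perp$ meets $K$. By (5), $H_u$ misses $K_s$. So $u$ is an outer normal of $K_s$ at $x$.

Let $\Gamma_s$ be the closure of the set of pairs $(x,u)$ in which $u$ is the only outer unit normal at $x\in\partial K_s$. For every $(x,u)\in\Gamma_s$ and $\kappa\in I$, we obtain $m_{g_\kappa}(u)=\psi_\kappa(s)$. So $u$ minimizes $m_{g_\kappa}$ on $x^\perp$, and $\nabla m_{g_\kappa}(u)$ is a multiple of $x$. This is Dupin's centroid condition for floating bodies. With $g=g_\kappa$, we have shown that

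$$m_g(u)\text{ is the same for all }(x,u)\in\Gamma_s, \tag{9}$$

$$\int_{u^\perp}\langle w,y\rangle g(y)\,d\mathcal H(y)=0\quad\text{for }(x,u)\in\Gamma_s\text{ and }w\perp x. \tag{10}$$

Both statements are linear in $g$. The functions $t\mapsto e^{\kappa t}-1$, $\kappa\in I$, span a dense subspace of $\{\varphi\in C[0,1]:\varphi(0)=0\}$. Indeed, a signed measure that annihilates them has a constant Laplace transform, and so is concentrated at 0.

Thus (9) and (10) hold for $g=\varphi(q)$ with any such $\varphi$. By bounded convergence, they hold for $g=\mathbf 1_{K_t}$, $0<t<1$. We write $m_t$ for the corresponding $m_g$.

*Step 2: there are no corners.* Suppose that the normal cone of $K_s$ at $x$ is not a single ray. It is a pointed closed convex cone in $x^\perp$. Choose unit vectors $u_1$ on an exposed ray and $u_2$ on another extreme ray.

Extreme normals are limits of normals at nearby points where the normal is unique. This follows from the fact that the subdifferential of a finite convex function is the convex hull of the limits of its gradients (Rockafellar 1970, Theorem 25.6). So $(x,u_1)$ and $(x,u_2)$ lie in $\Gamma_s$.

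Since the ray of $u_1$ is exposed, there is a unit vector $w$ in the tangent cone of $K_s$ at $x$ with $\langle w,u_1\rangle=0>\langle w,u_2\rangle$. The point $z(\theta)=x\cos\theta+w\sin\theta$ lies in $u_1^\perp$. Its distance from $K_s$ is $o(\theta)$ as $\theta\downarrow0$.

Fix $\kappa\in I$. Let $t\uparrow s$, and put $\varepsilon=\psi_\kappa(s)-\psi_\kappa(t)$. Since $D_{g_\kappa}$ is Lipschitz, $K_t$ contains all points within a fixed multiple of $\varepsilon$ from $K_s$. So for each fixed $R$, we have $z(R\varepsilon)\in K_t$ once $\varepsilon$ is small.

On the other hand, apply (5) to $u_2$ with $\tau=2\varepsilon/\gamma$. Every $y$ with $\langle u_2,y\rangle\ge\tau$ has $D_{g_\kappa}(y)\le\psi_\kappa(s)-2\varepsilon$. So $\langle u_2,\cdot\rangle<2\varepsilon/\gamma$ on $K_t$.

Apply the gnomonic projection $y\mapsto y/\langle o,y\rangle$ to $K_t\cap u_1^\perp$. The image is a convex body $S$ of dimension $d-2$. By (10), the affine function $\ell=\langle u_2,\cdot\rangle$ has integral zero over $S$ against a positive weight. For $t\ge s/2$, that weight lies between two fixed positive constants.

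For constants $C_1,C_2>0$ independent of $R$ and $\varepsilon$, we have $\ell\le C_1\varepsilon$ on $S$, and $\ell\le-C_2R\varepsilon$ at the image of $z(R\varepsilon)$. Shrink $S$ towards that point by the factor $1/2$. On the resulting subset, which has a fraction $2^{2-d}$ of the volume, $\ell\le(C_1-C_2R)\varepsilon/2$. For large $R$ the weighted integral is negative, a contradiction.

Hence (9) holds for all outer normals of every $K_s$.

*Step 3: symmetry about the mode.* We use two theorems of Funk (see Groemer 1996).

- A continuous function on a sphere that has equal integrals over each pair of opposite hemispheres is even.
- An origin-symmetric star body with a continuous radial function is determined by the volumes of its central hyperplane sections.

As $s\to1$, $K_s$ shrinks to $\mu$. For a unit vector $u\perp\mu$ and $s$ near 1, let

$$h_s(u)=\max_{y\in K_s}\frac{\langle u,y\rangle}{\langle\mu,y\rangle}.$$

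Then $h_s(u)$ is positive and tends to 0, and $u-h_s(u)\mu$ is an outer normal of $K_s$. So

$$m_t(u-h_s(u)\mu)\quad\text{does not depend on the unit vector }u\perp\mu. \tag{11}$$

Letting $s\to1$ gives $m_t(u)=\lambda(K_t)/2$ for all such $u$.

Let $R_t(v)$ be the angular distance from $\mu$ to $\partial K_t$ in the direction $v\perp\mu$. By Funk's first theorem, $v\mapsto\int_0^{R_t(v)}\sin^{d-2}\theta\,d\theta$ is even. So $R_t$ is even. As $K_t$ lies in an open hemisphere, $R_t<\pi/2$.

The orthogonal projection $L_t$ of $K_t$ onto $\mu^\perp$ is therefore an origin-symmetric star body with radial function $\sin R_t$.

*Step 4: the projections are homothetic.* In the projected coordinate $z\in\mu^\perp$, we have $d\lambda=c_d(1-\|z\|^2)^{-1/2}dz$ for a constant $c_d$. Passing from $H_u$ to $H_{u-\tau\mu}$ removes the slab $0<\langle u,z\rangle\le\tau(1-\|z\|^2)^{1/2}$. Hence, as $\tau\downarrow0$,

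$$m_t(u-\tau\mu)=\tfrac12\lambda(K_t)-c_d\,\tau A_t(u)+o(\tau),\qquad A_t(u)=\operatorname{vol}_{d-2}(L_t\cap u^\perp).$$

With (11), this gives

$$\frac{A_t(u)}{A_t(u')}=\lim_{s\to1}\frac{h_s(u')}{h_s(u)}.$$

The right-hand side does not depend on $t$. By Funk's second theorem, $L_t=\rho(t)L$ for a single star body $L$.

The function $\rho$ is continuous and strictly decreasing, with $\rho(1-)=0$. We normalize it so that $\rho(0+)=1$. Then $L$ lies in the closed unit ball.

The gnomonic images of the sets $K_t$ in the tangent space at $\mu$ are convex, with radial functions $\tan R_t$. Divided by $\rho(t)$, they converge to $L$ as $t\to1$. So $L$ is convex. Let $h_L$ be its support function.

*Step 5: $L$ is an ellipsoid.* Fix $r\in(0,1)$, and choose $s=s(t)$ with $\rho(s)=r\rho(t)$. As $t\to1$, we have $h_s(u)/\rho(t)\to r\,h_L(u)$. Divide (11) by $c_d\rho(t)^{d-1}$ and pass to the limit. It follows that

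$$\operatorname{vol}_{d-1}\{z\in L:\langle u,z\rangle>r\,h_L(u)\}$$

does not depend on $u$.

Let $Z$ be uniform on $L$. We have shown that the symmetric variable $\langle u,Z\rangle/h_L(u)$ has the same law for all $u$. So $h_L(u)^2$ is a fixed multiple of the quadratic form $\mathsf E\langle u,Z\rangle^2$. Thus $L=\{z:z^\top Bz\le1\}$ is an ellipsoid.

The eigenvalues of $B$ on $\mu^\perp$ are at least 1, because $L$ lies in the unit ball. Set $B\mu=0$. Then $K_t=\{x\in H_\mu:x^\top Bx\le\rho(t)^2\}$ for all $t\in(0,1)$, which is (c). ∎

### B.6 Proof of Theorem 6

By Theorem 1, $f$ is a monotone function of $D_f$. Let $H_{-o}$ be a hemisphere of least mass. There $D_f$ is minimal, so $f$ equals either its minimum or its maximum on that hemisphere. If $f$ were a non-increasing function of $D_f$, it would equal its maximum there, and $H_o$ would have smaller mass. So $f$ is a non-decreasing function of $D_f$. Consequently $K$ is convex and lies in $H_o$.

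The last assertion follows from the next lemma, applied to $g=f-\min f$.

**Lemma 4** Let $g\ge0$ be continuous with $\{g>0\}=H_o$. If $g$ is a non-decreasing function of $D_g$, then $D_g$ and $g$ are rotationally symmetric about $o$.

*Proof* Write $D=D_g$ and $m=m_g$. Fix $\nu\in H_o$, and put $\sigma=\sigma_\nu$. We show that the set

$$\Omega=\{x\in H_\nu:D(x)<D(\sigma x)\}$$

is empty. Suppose it is not, and let $\alpha=\inf_\Omega D$.

Take $x_j\in\Omega$ with $D(x_j)\to\alpha$. Take unit vectors $u_j$ with $\langle u_j,x_j\rangle\ge0$ and $m(u_j)=D(x_j)$. Since $D(\sigma x_j)>m(u_j)$, we must have $\langle u_j,\sigma x_j\rangle<0$. This gives $\langle u_j,\nu\rangle>0$. Also

$$m(\sigma u_j)\ge D(\sigma x_j)>m(u_j),$$

so $Q_m(u_j,\nu)<0$. A limit point $u$ of the $u_j$ therefore satisfies

$$m(u)=\alpha,\qquad\langle u,\nu\rangle\ge0,\qquad Q_m(u,\nu)\le0. \tag{12}$$

We have $u\ne-o$ because $\langle o,\nu\rangle>0$. We have $u\ne o$ because $\alpha\le m(o)/2$. So $u^\perp$ meets $H_o$, and (5) gives $D<\alpha$ on $H_u$.

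Thus $H_u$ misses $\Omega$. Since $g$ is a non-decreasing function of $D$, it follows that $g\ge g\circ\sigma$ on $H_u\cap H_\nu$, and on its closure. Moreover, $g(\nu)>0=g(\sigma\nu)$.

If $\langle u,\nu\rangle>0$, let $W=\{y:\langle u,y\rangle>0>\langle\sigma u,y\rangle\}$. This is an open subset of $H_u\cap H_\nu$ that contains $\nu$. Hence

$$m(u)-m(\sigma u)=\int_W(g-g\circ\sigma)\,d\lambda>0.$$

If $\langle u,\nu\rangle=0$, then $\nu\in u^\perp$, and (4) gives

$$\partial_\nu m(u)=\int_{u^\perp\cap H_\nu}\langle\nu,y\rangle\big(g(y)-g(\sigma y)\big)\,d\mathcal H(y)>0.$$

Both cases contradict (12). So $D\ge D\circ\sigma_\nu$ on $H_\nu$ for every $\nu\in H_o$.

By continuity, this holds for both $\nu$ and $-\nu$ whenever $\nu\perp o$. Hence $D$ is invariant under all reflections that fix $o$, and so is $g$. ∎

### B.7 Proof of Theorem 7

Let $H_{-o}$ be a hemisphere of least mass, and put $\alpha_0=\min D_f$. Then $D_f=\alpha_0$ outside $H_o$, and so

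$$D_f-\alpha_0=\max\{shD-1,0\}. \tag{13}$$

*Sufficiency.* If $ahD$ is optimal, Theorem 6 and (13) make $f$ a non-decreasing function of $shD$.

Now let $f$ be as in Lemma 2. Put $g(x)=f(x)-f(-x)$ on $H_a$, and $g=0$ elsewhere. Then $f-g$ is even, so $shD(x;P)=1+D_g(x)-D_g(-x)$. The function $g$ is spherical elliptical with $B=I-aa^\top$.

By B.4, $shD$ is non-increasing along the meridians from $a$. It is strictly decreasing outside the zone where $f(x)=f(-x)$. On that zone $f$ is constant, because its profile is monotone. So $f$ is again a non-decreasing function of $shD$. In both cases Theorem 1 applies.

*Necessity.* Let $f$ be strictly unimodal and $shD$ optimal. By Theorem 1, $f=\varphi(shD)$ with $\varphi$ monotone. Put $g(x)=f(x)-f(-x)$ on $H_o$, and $g=0$ elsewhere. Then

$$g=\varphi(1+D_f-\alpha_0)-\varphi(1-D_f+\alpha_0).$$

The function $g$ is continuous, because $shD=1$ on $o^\perp$. It is not identically zero, because $f$ is not even. It has a constant sign, and $\int g\,d\lambda\ge0$ by the choice of $o$. So $g\geq 0$ and $\varphi$ is non-decreasing. Since $f-g$ is even, $g$ is a non-decreasing function of $D_g$.

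If $\varphi(1)=\min f$, then $f=\varphi(1+D_f-\alpha_0)$ by (13). So $ahD$ is optimal.

If $\varphi(1)>\min f$, the set $\{f=\varphi(1)\}$ has no interior, by strict unimodality. The open convex set $\{D_f>\alpha_0\}$ is then dense in $H_o$, and so equals $H_o$.

Moreover, $g>0$ on $H_o$. Otherwise $\varphi$ would be constant near 1, and $f$ would equal $\varphi(1)$ on a non-empty open set. By Lemma 4, $D_g$ is rotationally symmetric about $o$. So are $D_f$, $shD$ and $f$. ∎
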